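# Entanglement production in multichannel chaotic cavities and optimal contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the entanglement between the two leads of a chaotic quantum dot, post-selected on the number of transmitted electrons. The electrons do not interact, and the scattering matrix follows the Poisson kernel without direct transmission. The results cover the three Dyson classes and any numbers of channels. With one lead ideal, we prove that raising the opacity of a uniform barrier in the other lead improves the output. Two such ensembles can be coupled so that, in every charge sector, the state from the more opaque device converts into the other by local operations and classical communication. We then prove that the opaque limit of a uniform barrier on the narrower lead dominates, in the same sense, every choice of contacts in both leads. The gain for a single entangled pair is unbounded as the leads widen, although the detection probability vanishes in the opaque limit. The method also explains why the two-channel concurrence distribution is a polynomial in the opacity.

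---

Elastic scattering in a Fermi sea is enough to entangle distant electrons. An electron that crosses a conductor leaves a hole behind, and the channel indices of the two are quantum correlated [1]. It is therefore natural to ask how a conductor should be attached to its reservoirs to make the best use of this effect.

The question is especially clean for the chaotic entangler of Beenakker *et al.* [2], whose statistics depends only on the contacts and on the Dyson index $\beta$. With two channels per lead the device emits two qubits. The distribution of their concurrence for ideal leads was found by Gopar and Frustaglia [3], and simulations then indicated that unequal contacts do better [4]. Using the eigenvalue density of Vidal and Kanzieper [5], Villamaina and Vivo [6] computed this distribution at $\beta=2$ with a barrier of opacity $\gamma$ in one lead. It is a polynomial of degree eight in $\gamma$ with no $\gamma^2$ term, and its mean increases with $\gamma$. Jarosz, Vidal and Kanzieper [7] extended the one-barrier eigenvalue density to $\beta=1,4$ and found a similar polynomial at $\beta=1$. See [8] for a recent review.

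These entanglement results come from explicit integration over two eigenvalues. They do not explain why a barrier helps. Ref. [6] asked what structure lies behind the polynomial, and how general its findings are when both leads are non-ideal or more channels are open.

In this Letter we show that the enhancement holds for all channel numbers and all entanglement measures at once. We also determine the supremum that any pair of contacts can reach. We first describe the setting and the results. Complete proofs follow in the Supplemental Material.

The left and right leads carry $n\ge2$ and $m\ge2$ channels. For $\beta\in\{1,2,4\}$ put
$$\ell=\min(n,m),\quad \theta=\beta/2,\quad q=\theta(n-1)+1,\quad \mu=\theta m,\quad \sigma=q+\mu .$$
A *contact* is a fixed lossless scatterer placed in a lead. It has the symmetry of the class $\beta$ and a reflection matrix of norm less than one. The singular values of that matrix are the opacities $\gamma_j=\sqrt{1-\Gamma_j}$, where $\Gamma_j$ are the tunnel probabilities. The contact is *uniform* if they are all equal.

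If the contacts have reflection matrices $r_L$ and $r_R$, the scattering matrix has density [9]
$$P(S)=\frac{\det(1-\bar S^\dagger\bar S)^{\sigma}}{|\det(1-\bar S^\dagger S)|^{2\sigma}},\qquad \bar S=\mathrm{diag}(r_L,r_R), \tag{1}$$
with respect to the circular ensemble. For $\beta=4$ the determinants are quaternion determinants.

At zero temperature and small bias, the outgoing state at a given energy is, in suitable local bases [1],
$$|\psi_{\rm out}\rangle=\prod_{j=1}^{\ell}\left(\sqrt{1-\tau_j}\,a_j^\dagger+\sqrt{\tau_j}\,b_j^\dagger\right)|0\rangle . \tag{2}$$
Here $\tau_j$ are the transmission eigenvalues, and $a_j^\dagger,b_j^\dagger$ create reflected and transmitted electrons. Fully reflected modes are omitted. Let $z_j=\tau_j/(1-\tau_j)$. The normalized component $|\psi_k(z)\rangle$ with $k$ transmitted electrons has Schmidt weights and probability
$$p_I=\frac{z_I}{e_k(z)}\quad(|I|=k),\qquad \mathcal N_k=\frac{e_k(z)}{\prod_j(1+z_j)}, \tag{3}$$
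where $z_I=\prod_{j\in I}z_j$ and $e_k=\sum_{|I|=k}z_I$. For $\beta=4$ each eigenvalue is listed twice in (2) and (3).

The weights depend only on ratios of the $z_j$. For positive vectors arranged in decreasing order, we say that $z$ is *flatter* than $z'$, and write $z\preceq z'$, if
$$z_i/z_{i+1}\le z'_i/z'_{i+1}\quad\text{for every } i. \tag{4}$$
For random vectors, $z\preceq_{\rm st}z'$ means that they can be coupled so that (4) holds almost surely.

This order has an operational meaning. If $z\preceq z'$, then for every $k$ the state $|\psi_k(z)\rangle$ can be turned into $|\psi_k(z')\rangle$ with certainty by local operations and classical communication (LOCC); see Lemma 3. By an *entanglement measure* we mean any continuous function of the Schmidt weights that cannot increase under such a conversion. Examples are the entropy, the Rényi entropies of positive order and the concurrence.

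Two members of the following family of densities play a special role:
$$J_\nu(z)\propto\prod_{i<j}|z_i-z_j|^\beta\prod_{j=1}^{\ell}\frac{z_j^{\theta(|n-m|+1)-1}}{(1+z_j)^{\nu+\mu}} . \tag{5}$$
Ideal leads give $J_q$, which is the usual Jacobi ensemble in the variables $z_j$. Let $z^\infty$ have density $J_\sigma$.

**Theorem 1.** *Let $z(\gamma)$ be the spectrum when the left contact is uniform with opacity $\gamma$ and the right lead is ideal. For all $n,m\ge2$ and $\beta\in\{1,2,4\}$,*
$$z(\gamma')\preceq_{\rm st}z(\gamma)\qquad\text{whenever } 0\le\gamma<\gamma'<1 .$$
*As $\gamma\to1$, $z(\gamma)/(1-\gamma^2)$ converges in law to $z^\infty$.*

This is our first main result. In every charge sector, the whole distribution of every entanglement measure moves upward with the opacity.

One might hope to do better by tuning the channels separately, or by adding a barrier to the other lead. Our second main result rules this out.

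**Theorem 2.** *Label the leads so that $2\le n\le m$, and let $\beta\in\{1,2,4\}$. For arbitrary contacts in both leads, the spectrum $z$ satisfies*
$$z^\infty\preceq_{\rm st}z .$$
*Hence, for every $k$ and every entanglement measure $E$, the supremum of $\langle E(\psi_k(z))\rangle$ over all contacts equals $\langle E(\psi_k(z^\infty))\rangle$. It is approached by a uniform barrier with $\gamma\to1$ on the narrower lead, the other lead being ideal.*

The gain can be large. Consider the Schmidt number of a single pair, $K=(\sum z_j)^2/\sum z_j^2$, with Kramers degeneracy not counted. We show that
$$\langle\sqrt K\rangle_{\rm ideal}<1+\frac1\beta\ \ \text{for all } n,m,\qquad \langle\sqrt K\rangle_{\infty}\ge\left(\frac13-o(1)\right)\sqrt n\ \ \text{as } n=m\to\infty . \tag{6}$$
A pair from an ideal cavity thus effectively occupies a bounded number of modes, however wide the leads. In the opaque limit its mean Schmidt number is proportional to $n$.

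The competition with detectability found in [6] persists. In the setting of Theorem 1, fix $1\le k<\ell$. The mean entropy of $\psi_k$ increases strictly with $\gamma$, while $\mathcal N_k\to0$ in probability. Now count the entropy as zero when $\mathcal N_k$ is below a threshold $\mathcal N_0$. For all small $\mathcal N_0>0$, its mean is maximal at some $0<\gamma^\star<1$, and every such maximizer tends to $1$ as $\mathcal N_0\to0$.

The polynomial structure is also general. In the same setting, suppose that $\beta m/2$ is an integer. Then the joint law of the ratios $z_i/z_j$ is an even polynomial in $\gamma$ of degree at most $\beta nm$, with no $\gamma^2$ term.

As a check, for $n=m=2$ and $\beta=2$ this leaves exactly the powers $0,4,6,8$ found in [6]. For $\beta=1$ it leaves the powers $0$ and $4$. The concurrence density obtained in [7] is
$$\frac{2}{(1+\mathcal C)^2}+\frac{2\gamma^4(\mathcal C-1/3)}{(1+\mathcal C)^3}.$$
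It has these powers, and it increases stochastically with $\gamma$, as Theorem 1 requires.

The proofs express the effect of a barrier through the Laguerre diffusion, and show that this diffusion propagates two Schur-type inequalities. Several earlier ideas enter. The density of [5,7] has the form of Constantine's law for canonical correlations [10]. Monotonicity in the sizes of such roots is an old subject in statistics [11], and consecutive ratios appear as parameters of sphericity tests [12]. We adapt Rösler's minimum principle for operators with reflection terms [13], use the evolution equation for eigenvector overlaps [14], and follow the semigroup approach to stochastic inequalities [15].

In summary, with one lead ideal, a uniform barrier in the other enhances the post-selected entanglement of a chaotic cavity in every Dyson class and for any channel numbers. Placed on the narrower lead and made opaque, it is optimal among all contacts. We have not determined the best multichannel contacts at a fixed positive detection threshold.

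# Supplemental Material

Section I represents the transmission eigenvalues by Wishart-type matrices and reduces two contacts to one. Section II connects the order (4) with local operations. Section III proves two inequalities by a minimum principle. Theorem 1 and its consequences are derived in Section IV, and Theorem 2 and Eq. (6) in Section V.

## I. Probability measure on the transmission eigenvalues

Let $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$, and let $dV$ be Haar measure on the $n\times n$ unitary matrices over $\mathbb F$. We identify vectors with diagonal matrices. "Decreasing" is meant in the weak sense. For $\nu\ge q$ define on $(0,\infty)^n$
$$\omega_\nu(dx)\propto\prod_{i<j}|x_i-x_j|^\beta\,(\det x)^{\nu-q}\,dx,\qquad \int e^{-\operatorname{tr}x}\,\omega_\nu(dx)=1 .$$
Thus $e^{-\operatorname{tr}x}\omega_\nu$ is the Wishart eigenvalue law with parameter $\nu$, and $\omega_\nu$ is homogeneous of degree $n\nu$.

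Let $C_\kappa$ be the zonal polynomials over $\mathbb F$. They have nonnegative coefficients, and $\sum_{|\kappa|=j}C_\kappa(x)=(\operatorname{tr}x)^j$. With $(a)_\kappa=\prod_i(a-\theta(i-1))_{\kappa_i}$, put
$${}_iF_j(a;b;x,y)=\sum_\kappa\frac{(a_1)_\kappa\cdots(a_i)_\kappa}{(b_1)_\kappa\cdots(b_j)_\kappa}\,\frac{C_\kappa(x)C_\kappa(y)}{|\kappa|!\,C_\kappa(1)} .$$
An argument equal to the identity is omitted. We use the standard formulas [16,17]
$$\int C_\kappa(x^{1/2}VyV^\dagger x^{1/2})\,dV=\frac{C_\kappa(x)C_\kappa(y)}{C_\kappa(1)},\qquad {}_0F_0(x,y)=\int e^{\sum x_iy_j|V_{ij}|^2}dV, \tag{7}$$
$$\int{}_0F_0(-s,y)\,C_\kappa(y)\,\omega_\nu(dy)=(\nu)_\kappa(\det s)^{-\nu}C_\kappa(s^{-1})\quad(s>0), \tag{8}$$
and ${}_1F_0(\nu;u)=\det(1-u)^{-\nu}$.

Suppose that the right lead is ideal, and let $u=(\gamma_1^2,\dots,\gamma_n^2)$ describe the left contact. By Eq. (4) of [7], the eigenvalue density relative to the ideal one is
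$$\det(1-u)^\sigma\,{}_2F_1(\sigma,\sigma;q;u,R). \tag{9}$$
Here $R_j=1-\tau_j$ for $j\le\ell$, and $R_j=1$ for $\ell<j\le n$. Equation (9) also follows from (1) by the Faraut–Korányi expansion [16] and Schur orthogonality.

**Lemma 1.** *Let $y$ have the law*
$$\rho_u(dy)=\det(1-u)^\sigma\,e^{-\operatorname{tr}y}\,{}_1F_1(\sigma;q;u,y)\,\omega_q(dy). \tag{10}$$
*Let $X$ be an independent $m\times n$ matrix over $\mathbb F$ with density $\propto e^{-\operatorname{tr}X^\dagger X}$. Then the nonzero eigenvalues of $Xy^{-1}X^\dagger$ have the law of $z$ under (9).*

*Proof.* By (8), $\rho_u$ has mass one. First let $Y$ be a rotation-invariant Wishart matrix with parameter $\nu$, independent of $X$. We use two classical facts about the matrix beta distribution [16,17].

- The nonzero eigenvalues $z$ of $XY^{-1}X^\dagger$ have density $J_\nu$.
- The sum $A=Y+X^\dagger X$ is Wishart with parameter $\nu+\mu$. It is independent of the rotation-invariant matrix $A^{-1/2}YA^{-1/2}$.

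The eigenvalues of the last matrix are $R_j=1/(1+z_j)$, completed by ones. Take $\nu=q$, so that $z$ has the ideal law. Then (7) and (8) give
$$\langle C_\kappa(Y)\mid R\rangle=\frac{\langle C_\kappa(A)\rangle}{C_\kappa(1)}\,C_\kappa(R)=(\sigma)_\kappa C_\kappa(R).$$
Reweighting $Y$ by $\det(1-u)^\sigma{}_1F_1(\sigma;q;u,Y)$ therefore reweights $R$ by (9). All terms are nonnegative, so we may sum termwise. Since $X$ is rotation invariant, $Y$ may be taken diagonal. ∎

**Lemma 2.** *Let $n\le m$. For arbitrary contacts, the law of $z$ is a mixture of the laws (9) with $u\in[0,1)^n$.*

*Proof.* Let $Q_c$ be the law of the left reflection matrix $r$ when $r_L=c$ and $r_R=0$. Its density relative to $Q_0$ is proportional to $|\det(1-c^\dagger r)|^{-2\sigma}$.

By a rotation we mean a map $r\mapsto UrU'$ with $U,U'$ unitary. Here $U'$ is the transpose of $U$, arbitrary, or the dual of $U$ for $\beta=1,2,4$ respectively. In the circular ensemble, given $R$, the two reflection blocks are independent Haar rotations of $\sqrt R$ and of $\sqrt R\oplus1_{m-n}$.

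Switch on only the right contact. By (1), the density of $r$ relative to $Q_0$ is proportional to the average of
$$|\det(1-(\sqrt R\oplus1)\tilde r)|^{-2\sigma}$$
over Haar rotations $\tilde r$ of $r_R$. In blocks of sizes $n$ and $m-n$, this determinant equals
$$\det(1-\tilde r_{22})\,\det(1-\sqrt R\,c),\qquad c=\tilde r_{11}+\tilde r_{12}(1-\tilde r_{22})^{-1}\tilde r_{21}.$$
The matrix $c$ has the symmetry of the class. With $v'=(1-\tilde r_{22})^{-1}\tilde r_{21}v$ we have $\tilde r(v,v')=(cv,v')$, so $\|c\|\le\|r_R\|<1$.

A rotation of the first $n$ channels rotates $c$ and fixes $\tilde r_{22}$. The density of $r$ is therefore $\int|\det(1-c^\dagger r)|^{-2\sigma}\,\Pi(dc)$ for a positive rotation-invariant measure $\Pi$. So the law of $r$ is a mixture of the $Q_c$.

Now switch on the left contact. The new left reflection matrix is a function of the old one alone. This function maps $Q_c$ to the law produced by two contacts in series on the left. Two contacts in series form one contact, so that law is some $Q_{c'}$. ∎

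## II. Eigenvalue ratios and local operations

**Lemma 3.** *If $z\preceq z'$, then $|\psi_k(z)\rangle$ can be converted into $|\psi_k(z')\rangle$ by deterministic LOCC, for every $k$.*

*Proof.* Listing each entry twice preserves (4), so $\beta=4$ needs no separate treatment. Order the sets $I=\{i_1<\dots<i_k\}$ componentwise. They form a distributive lattice on which $z_{I\wedge J}\,z_{I\vee J}=z_Iz_J$. Hence the probability $p_I(z)$ satisfies the FKG inequality [18]: decreasing functions of $I$ are positively correlated.

By (4), $w_i=z_i'/z_i$ is decreasing in $i$, so $w_I$ is decreasing in $I$. For any $j$, the $j$ largest weights $p_I(z)$ can be indexed by a down-set $\mathcal I$ (break ties by $i_1+\dots+i_k$). Then
$$\sum_{I\in\mathcal I}p_I(z')=\frac{\sum_{I\in\mathcal I}w_I\,p_I(z)}{\sum_I w_I\,p_I(z)}\ge\sum_{I\in\mathcal I}p_I(z).$$
So $p(z')$ majorizes $p(z)$. By Nielsen's theorem [19], this is the condition for the conversion. ∎

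A *test function* is a symmetric function of the form
$$h(x)=H\big(\ln(x_1/x_2),\ln(x_2/x_3),\dots\big),\qquad x_1\ge x_2\ge\dots>0,$$
where $H$ is smooth, bounded with bounded derivatives, and nondecreasing in each argument. By Strassen's theorem [20] and smoothing, $x\preceq_{\rm st}x'$ holds if and only if $\langle h(x)\rangle\le\langle h(x')\rangle$ for all test functions. On $x_1>x_2>\cdots$ we have $\sum x_i\partial_ih=0$, and
$$\sum_i v_i\,x_i\partial_ih=\sum_i(v_i-v_{i+1})\,\partial_iH\ge0\quad\text{for every decreasing } v. \tag{11}$$

## III. A minimum principle and two applications

Write $x_{ij}=x_i-x_j$, and let $\pi_{ij}$ exchange $x_i$ and $x_j$. Define
$$T_{ij}g=\frac{(\partial_i-\partial_j)g}{x_{ij}}+\frac{\pi_{ij}g-g}{x_{ij}^2},$$
$$B_{ij}g=\partial_jg+x_iT_{ij}g=\frac{(x_i\partial_i-x_j\partial_j)g}{x_{ij}}+x_i\,\frac{\pi_{ij}g-g}{x_{ij}^2}.$$
By Taylor's formula, $T_{ij}g$ extends continuously to $x_i=x_j$, with value $\frac12(\partial_i-\partial_j)^2g$.

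Call a linear operator $\mathcal B$ *admissible* on $\Omega$ if $\mathcal Bg(x)\ge0$ whenever a smooth $g$ attains its minimum over $\Omega$ at $x$. On $\mathbb R^n$, the operators $\partial_i^2$ and $T_{ij}$ are admissible.

On $[0,\infty)^n$, the operators $\partial_i$, $x_i\partial_i^2$ and $B_{ij}$ are admissible. To see this for $B_{ij}$, use its second form when $x_i\ne x_j$, since $x_i\partial_ig=x_j\partial_jg=0$ at a minimum. When $x_i=x_j$, use its first form.

**Lemma 4.** *Let $\mathcal B$ be admissible on $\Omega=\mathbb R^n$ or $[0,\infty)^n$, and let $\Phi\ge1$ be smooth with $\mathcal B\Phi\le C\Phi$, where $C\ge0$. Let $\varphi$ be smooth on $[0,T]\times\Omega$, with $\varphi/\Phi\to0$ at infinity uniformly in $t$. Suppose that $\varphi\ge0$ at $t=0$, and that $\partial_t\varphi\ge\mathcal B\varphi$ wherever $\varphi<0$. Then $\varphi\ge0$.*

*Proof.* The function $g=\varphi+\epsilon e^{(C+1)t}\Phi$ is positive at $t=0$ and outside a compact set. At a first zero we would have $\varphi<0$ and $\partial_tg\le0\le\mathcal Bg$. But there $\partial_tg-\mathcal Bg\ge\epsilon\Phi>0$. So $g>0$, and we let $\epsilon\to0$. ∎

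Both applications use one identity. Let $f_1,\dots,f_n$ be smooth functions that are permuted along with the variables, and put $D=(f_1-f_2)/x_{12}$. Then $D$ is smooth. It is invariant under $\pi_{12}$ and under permutations of $x_3,\dots,x_n$. For $l\ge3$,
$$\frac{f_l-f_1}{x_{1l}^2}-\frac{f_l-f_2}{x_{2l}^2}+\frac{D}{x_{1l}}-\frac{D}{x_{2l}}=x_{12}\left[\frac{\pi_{1l}D-D}{x_{1l}^2}+\frac{\pi_{2l}D-D}{x_{2l}^2}\right]. \tag{12}$$
Indeed, put $\delta=f_1-f_l-x_{1l}D=f_2-f_l-x_{2l}D$. Then $\pi_{1l}D-D=\delta/x_{2l}$ and $\pi_{2l}D-D=\delta/x_{1l}$, and both sides equal $\delta(x_{2l}^{-2}-x_{1l}^{-2})$.

### A. The Gaussian factor

The following auxiliary fact lets us work with $y$ instead of $z$.

**Lemma 5.** *If $y\preceq y'$, the nonzero spectra $z,z'$ of $Xy^{-1}X^\dagger$ and $Xy'^{-1}X^\dagger$ satisfy $z\preceq_{\rm st}z'$.*

*Proof.* We first show that, for decreasing real vectors $x,a,c$,
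$$\int(VcV^\dagger)_{ii}\;e^{\sum x_ja_l|V_{jl}|^2}\,dV\quad\text{is decreasing in } i. \tag{13}$$
By continuity we may take $a$ strictly decreasing. Let $\eta\ge0$ be a smooth bump supported near $a$, inside the set of strictly decreasing vectors. On Hermitian matrices over $\mathbb F$ define $\Psi_0(VvV^\dagger)=\eta(v)\,VcV^\dagger$, with $v$ decreasing. This map is smooth, compactly supported and equivariant under conjugation.

Let $\Psi_t=e^{t\Delta}\Psi_0$, where $\Delta$ is the Euclidean Laplacian, and put $f_i(t,x)=\Psi_t(x)_{ii}$. Second-order perturbation theory in the $\beta$ off-diagonal directions of each pair gives (cf. [14])
$$\partial_tf_i=\Lambda f_i+\beta\sum_{l\ne i}\frac{f_l-f_i}{x_{il}^2},\qquad \Lambda=\sum_j\partial_j^2+\beta\sum_{j<l}\frac{\partial_j-\partial_l}{x_{jl}} .$$
The product rule gives
$$\Lambda(x_{12}D)=x_{12}\Lambda D+2(\partial_1-\partial_2)D+\beta D\Big[\frac2{x_{12}}+\sum_{l\ge3}\Big(\frac1{x_{1l}}-\frac1{x_{2l}}\Big)\Big].$$
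Subtracting the equations for $f_1$ and $f_2$ and using (12), we get
$$\partial_tD=\Big[\sum_j\partial_j^2+\beta\sum_{j<l}T_{jl}+2T_{12}\Big]D .$$
This holds on all of $\mathbb R^n$ by continuity. The function $D$ is bounded and initially nonnegative. Lemma 4 with $\Phi=1+\sum x_j^2$ gives $D\ge0$, so the $f_i$ are ordered like the $x_i$. Writing out the Gaussian heat kernel at $t=1/2$ and letting $\eta$ concentrate at $a$ proves (13).

Now let $\xi,\xi'$ be the decreasing rearrangements of $1/y$ and $1/y'$. Then $\xi\preceq\xi'$, so $c=\ln(\xi'/\xi)$ is decreasing. For $0\le t\le1$ put $\xi_t=\xi e^{tc}$ and write
$$\xi_t^{1/2}X^\dagger X\,\xi_t^{1/2}=V^\dagger zV,$$
with $z$ decreasing and padded by zeros. For $i\le\ell$, $\ln z_i$ is Lipschitz in $t$. For each $t$ its derivative is almost surely $(VcV^\dagger)_{ii}$.

Given $z$, the density of $V$ is proportional to $\exp(-\sum z_j|V_{jl}|^2/\xi_{t,l})$. By (13) with $a=-1/\xi_t$, the conditional mean of $d\ln z_i/dt$ is decreasing in $i$. By (11), $\langle h(z)\rangle$ is nondecreasing in $t$ for every test function. ∎

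### B. Schur convexity along the Laguerre diffusion

For $\nu\ge q$ put $b=\nu-q+1\ge1$ and
$$L_\nu=L^0+\beta\sum_{i<j}\frac{x_i\partial_i-x_j\partial_j}{x_{ij}},\qquad L^0=\sum_i(x_i\partial_i^2+b\,\partial_i).$$
Equivalently, $L_\nu=w^{-1}\sum_i\partial_i\,w\,x_i\partial_i$, where $w$ is the density of $\omega_\nu$. The Markov semigroup $P_t^\nu$ generated by $L_\nu$ has the symmetric kernel [13,21]
$$\mathcal K_t(x,y)=t^{-n\nu}\,e^{-(\operatorname{tr}x+\operatorname{tr}y)/t}\;{}_0F_1(\nu;x/t,y/t) \tag{14}$$
with respect to $\omega_\nu$, and $\partial_t\mathcal K_t=L_\nu\mathcal K_t$.

Since $(\nu)_\kappa\ge\prod\kappa_i!\ge|\kappa|!\,n^{-|\kappa|}$, we have
$$1\le{}_0F_1(\nu;x,y)\le\exp\big(2\sqrt{n\operatorname{tr}x\,\operatorname{tr}y}\big).$$
The upper bound extends to complex $x$ with $|x_i|$ in place of $x_i$. It justifies the differentiations under integrals against $\mathcal K_t$ below.

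Call $f$ *regular* if it is the restriction to $[0,\infty)^n$ of a symmetric function in $C_c^\infty(\mathbb R^n)$. Such an $f$ defines a smooth invariant function of a Hermitian matrix [22]. Fourier inversion gives $f=\int{}_0F_0(\mathrm is,\cdot)\,\zeta(ds)$, where $\zeta$ is a complex measure on $\mathbb R^n$ with all moments finite. By (8) and analytic continuation,
$$P_t^\nu\,{}_0F_0(-s,\cdot)=\det(1+ts)^{-\nu}\,{}_0F_0\Big(-\frac{s}{1+ts},\,\cdot\Big),\qquad\operatorname{Re}s_j\ge0. \tag{15}$$
Together with (7), this shows that $P_t^\nu f$ is smooth on $[0,\infty)\times[0,\infty)^n$, with bounded $x$-derivatives of every order.

For symmetric $f$ write $D[f]=(\partial_1f-\partial_2f)/x_{12}$. Then $f$ is Schur convex exactly when $D[f]\ge0$. Note also that
$$D\big[f/(\det x)^{\alpha}\big]=\frac{x_1x_2D[f]+\alpha f}{x_1x_2(\det x)^{\alpha}} . \tag{16}$$
The next lemma is the key step for both theorems.

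**Lemma 6.** *Let $\nu\ge q$ and $\alpha\ge0$, and let $f$ be regular with $\alpha f\ge0$. If $f/(\det x)^\alpha$ is Schur convex on $(0,\infty)^n$, then so is $(P_t^\nu f)/(\det x)^\alpha$ for every $t>0$.*

*Proof.* Put $p=P_t^\nu f$, $f_i=\partial_ip$ and $D=D[p]$. Differentiating $\partial_tp=L_\nu p$ gives
$$\partial_tf_i=L_\nu f_i+\partial_if_i+\beta\sum_{l\ne i}x_l\,\frac{f_l-f_i}{x_{il}^2}.$$
Since $\partial_1f_2=\partial_2f_1$, we have $\partial_1f_1-\partial_2f_2=x_{12}(\partial_1+\partial_2)D$. The product rule gives
$$L_\nu(x_{12}D)=x_{12}L_\nu D+2(x_1\partial_1-x_2\partial_2)D+\beta D\Big[\frac{x_1+x_2}{x_{12}}+\sum_{l\ge3}\Big(\frac{x_l}{x_{1l}}-\frac{x_l}{x_{2l}}\Big)\Big].$$
Subtract the equations for $f_1$ and $f_2$, and use (12) multiplied by $x_l$. The result is
$$\partial_tD=\Big[L^0+\partial_1+\partial_2+\beta\sum_{i<j}B_{ji}+2B_{12}\Big]D. \tag{17}$$

Now let $W=x_1x_2D$. Direct substitution, using the symmetries of $D$, gives $x_1x_2B_{ji}D=B_{ij}W$ for all $i<j$. Also $B_{12}D=B_{21}D$, and
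$$(L^0-\partial_1-\partial_2)W=x_1x_2(L^0+\partial_1+\partial_2)D+(b-1)(x_1+x_2)D .$$
Define
$$\mathcal B=L^0-\partial_1-\partial_2+\beta\sum_{i<j}B_{ij}+2B_{12}.$$
This operator is admissible on $[0,\infty)^n$ because $b\ge1$. Equation (17) becomes
$$\partial_tW=\mathcal BW-(b-1)(x_1+x_2)D .$$
For symmetric $g$ we have $\mathcal Bg=L_\nu g+(x_1+x_2)D[g]$. Hence $\varphi=W+\alpha p$ satisfies
$$\partial_t\varphi=\mathcal B\varphi-(b-1+\alpha)(x_1+x_2)D . \tag{18}$$

We have $\alpha p\ge0$. Wherever $\varphi<0$, it follows that $D<0$, and then (18) gives $\partial_t\varphi\ge\mathcal B\varphi$. By (16), $\varphi\ge0$ at $t=0$. Moreover $\varphi$ grows at most quadratically, and $\Phi=(1+\operatorname{tr}x)^3$ satisfies $\mathcal B\Phi=L_\nu\Phi\le C\Phi$. Lemma 4 gives $\varphi\ge0$, and (16) concludes the proof. ∎

Schur convexity controls test functions through Green's identity. Let $f$ be smooth and symmetric on $[0,\infty)^n$, and let $\chi\ge0$ be a smooth, compactly supported function of $\operatorname{tr}x$. Integrate by parts on $x_1>\dots>x_n>0$. The boundary terms vanish, and $\sum x_i\partial_ih=0$ gives
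$$\int h\,(\chi L_\nu f-fL_\nu\chi)\,d\omega_\nu=-\int\chi\sum_i(\partial_if)\,x_i\partial_ih\;d\omega_\nu . \tag{19}$$
By (11), this is $\le0$ for Schur convex $f$ and $\ge0$ for Schur concave $f$. If $f$ and its derivatives grow polynomially, we may also take $\chi=e^{-\lambda\operatorname{tr}x}$ with $\lambda>0$.

Below, $\chi_\epsilon(x)=\chi_1(\epsilon\operatorname{tr}x)$, where $0\le\chi_1\le1$ is smooth, compactly supported and equal to one near zero. Multiplication by $\chi_\epsilon$ commutes with $D[\cdot]$, and $\sup|L_\nu\chi_\epsilon|=O(\epsilon)$.

## IV. Monotonicity in the opacity and polynomial structure

For $u\in(0,1]^n$ let $F_u={}_0F_0(1-u^{-1},\cdot)$. By (7), this function is positive, bounded, symmetric and convex on $[0,\infty)^n$, hence Schur convex. Since $\omega_\sigma\propto(\det x)^\mu\omega_q$, Eqs. (8) and (14) give
$$P_1^q\big[(\det x)^\mu F_u\big](y)\propto e^{-\operatorname{tr}y}\,{}_1F_1(\sigma;q;u,y). \tag{20}$$
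For $u<1$, the right side is proportional to the density of $\rho_u$ with respect to $\omega_q$.

*Proof of Theorem 1.* Put $G(x)=e^{-\operatorname{tr}x}{}_1F_1(\sigma;q;x)$. By (20) with $u=1$, $G\propto P_1^q[(\det x)^\mu]$. We need three properties of $G$.

First, $G$ is Schur concave. Apply Lemma 6 with $\alpha=0$ to $-\chi_\epsilon\prod_i(x_i+\epsilon)^\mu$ and let $\epsilon\to0$.

Second, $G$ and its derivatives grow polynomially. For $G$, use $\det y\le(\operatorname{tr}y)^n$. By (15) with scalar $s$, the moments of $\operatorname{tr}y$ under $P_1^q$ are polynomials in $\operatorname{tr}x$. For the derivatives, note that ${}_1F_1$ has nonnegative Taylor coefficients. Each of its derivatives at $x$ is therefore bounded by a constant times its value at $x+(1,\dots,1)$.

Third, by scaling, $P_t^q[(\det x)^\mu]\propto t^{n\mu}G(x/t)$. Differentiating at $t=1$ gives
$$L_qG=n\mu G-\sum_ix_i\partial_iG. \tag{21}$$

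Now let $u=\gamma^2>0$ be a scalar. Under $\rho_u$, the vector $x=uy$ has law proportional to $e^{-\lambda\operatorname{tr}x}G\,\omega_q$, where $\lambda=1/u-1$. For a test function $h$ put
$$I_h(\lambda)=\int h\,e^{-\lambda\operatorname{tr}x}\,G\,d\omega_q,$$
so that $\langle h(y)\rangle=I_h/I_1$. Let $M=-nqI_h-\lambda I_h'$. The scale invariance of $h$, and the formula $L_qe^{-\lambda\operatorname{tr}x}=(\lambda^2\operatorname{tr}x-nq\lambda)e^{-\lambda\operatorname{tr}x}$, give
$$\int h\,e^{-\lambda\operatorname{tr}x}\sum_ix_i\partial_iG\;d\omega_q=M,\qquad \int h\,G\,L_qe^{-\lambda\operatorname{tr}x}\,d\omega_q=\lambda M .$$
Equations (19) and (21) now yield $n\mu I_h-(1+\lambda)M\ge0$, that is,
$$\lambda(1+\lambda)I_h'+n(\sigma+q\lambda)I_h\ge0 .$$
Equality holds for $h=1$. Hence $(I_h/I_1)'\ge0$, and $\langle h(y)\rangle$ is nonincreasing in $\gamma$. This extends to $\gamma=0$ by continuity. The vectors $y$ at two opacities can therefore be coupled in the order (4), and Lemmas 1 and 5 carry the order over to $z$.

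For the limit, put $a=u/(1-u)$ and $\rho^\infty=e^{-\operatorname{tr}x}\omega_\sigma$. For scalar $u$ we have $F_u=e^{-\operatorname{tr}x/a}$. By (20) and scaling, $y/a$ has the law obtained by running $P^q$ from $\rho^\infty$ for a time $1/a$. This law tends to $\rho^\infty$ as $\gamma\to1$. So $az$ converges in law to the spectrum built from a Wishart matrix with parameter $\sigma$, whose density is $J_\sigma$. Finally, $a(1-\gamma^2)\to1$. ∎

To obtain the polynomial structure, use Kummer's relation $G(x)={}_1F_1(-\mu;q;-x)$ [16,17]. If $\mu$ is an integer, the series terminates at degree $n\mu$. The vector $v=(1-u)y$ has law
$$(1-u)^{n\mu}\,G\Big(\frac{uv}{1-u}\Big)\,e^{-\operatorname{tr}v}\,\omega_q(dv). \tag{22}$$
This is a polynomial in $u=\gamma^2$ of degree at most $n\mu=\beta nm/2$. By Lemma 1, the ratios of the $z_j$ depend on $v$ only through $v/\operatorname{tr}v$, so their law is such a polynomial too.

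The coefficient of $u$ in (22) is $\mu(\operatorname{tr}v/q-n)\,e^{-\operatorname{tr}v}\omega_q$. Under $e^{-\operatorname{tr}v}\omega_q$, the trace has mean $nq$ and is independent of $v/\operatorname{tr}v$. Hence this coefficient does not contribute to the law of the ratios.

### Strict increase and optimal opacity

The densities $J_q$ and $J_\sigma$ give different laws for the ratios. To see this, put $N=\theta nm$ and $A=\nu+\mu$, and integrate out the overall scale. Apart from normalization, the dependence on $\nu$ is through
$$\int_0^\infty s^{N-1}\prod_j(1+sz_j)^{-A}\,ds .$$
Take $z_j=1+\delta_j$ with $\sum\delta_j=0$. A beta integral shows that this expression equals a constant times
$$1+\frac{N(N+1)}{2\ell(\ell A+1)}\sum_j\delta_j^2+O(|\delta|^3),$$
which depends on $A$.

Fix $1\le k<\ell$. If $z\preceq z'$ and their ratios differ, the largest weight in (3) is strictly larger for $z'$. By the majorization in Lemma 3, the entropy is then strictly smaller for $z'$. Theorem 1 gives $z^\infty\preceq_{\rm st}z(0)$, so the mean entropy $\bar E(\gamma)$ is not constant. It is nondecreasing by Theorem 1 and real analytic on $[0,1)$ by (9). It is therefore strictly increasing.

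Let $\bar E(\gamma|\mathcal N_0)$ be the mean of the entropy times the indicator of $\mathcal N_k\ge\mathcal N_0$. It is continuous in $\gamma$. It tends to zero as $\gamma\to1$, because $z\to0$ in probability, so it attains its maximum on $[0,1)$.

Fix $\gamma_0<\gamma_1<1$. For small $\mathcal N_0$ and all $\gamma\le\gamma_0$,
$$\bar E(\gamma_1|\mathcal N_0)>\bar E(\gamma_0)\ge\bar E(\gamma|\mathcal N_0).$$
Every maximizer then exceeds $\gamma_0$, which proves the statement in the main text.

## V. Optimal contacts

*Proof of Theorem 2.* By Lemmas 1, 2 and 5, the order $z^\infty\preceq_{\rm st}z$ follows once we show
$$\int h\,d\rho^\infty\le\int h\,d\rho_u \tag{23}$$
for every test function $h$ and every $u\in[0,1)^n$. By continuity we may assume that all $u_j>0$. Let $f_0$ be the density of $\rho_u$ with respect to $\omega_\sigma$. By (20),
$$f_0\propto(\det x)^{-\mu}\,P_1^q\big[(\det x)^\mu F_u\big].$$

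*Step 1: $f_0$ is Schur convex.* The function $f=\chi_\epsilon F_u\prod_i(x_i+\epsilon)^\mu$ is regular and nonnegative. Since $D[F_u]\ge0$,
$$x_1x_2D[f]+\mu f\ge\mu f\left[1-\frac{x_1x_2}{(x_1+\epsilon)(x_2+\epsilon)}\right]\ge0 .$$
Apply Lemma 6 with $\nu=q$ and $\alpha=\mu$, and let $\epsilon\to0$. Schur convexity passes to pointwise limits.

*Step 2: $f_t=P_t^\sigma f_0$ is Schur convex for all $t>0$.* By (10), $(\det x)^\mu f_0$ is smooth and strictly positive on $[0,\infty)^n$. Thus $f_0\to\infty$ at the boundary, locally uniformly.

Choose smooth nondecreasing functions $\phi_\epsilon$ that are eventually constant, with $0\le\phi_\epsilon(s)\le s$ and $\phi_\epsilon(s)\to s$. Then $\chi_\epsilon\,\phi_\epsilon(f_0)$ is Schur convex. It is also regular, because near the boundary it is a constant multiple of $\chi_\epsilon$. Lemma 6 with $\nu=\sigma$ and $\alpha=0$, followed by dominated convergence, proves the claim.

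*Step 3: $\int hf_t\,d\omega_\sigma$ is nonincreasing.* For $t>0$, $f_t$ is a smooth probability density with respect to $\omega_\sigma$, and $\partial_tf_t=L_\sigma f_t$. By (19),
$$\frac{d}{dt}\int h\,\chi_\epsilon f_t\,d\omega_\sigma\le\int h\,f_t\,L_\sigma\chi_\epsilon\,d\omega_\sigma=O(\epsilon),$$
uniformly in $t$. Integrate in $t$ and let $\epsilon\to0$.

*Step 4: the two ends.* For regular $g$ we have $\int gf_t\,d\omega_\sigma=\int P_t^\sigma g\,d\rho_u$. Hence $f_t\omega_\sigma\to\rho_u$ weakly as $t\to0$.

For $t\to\infty$, consider $x/t$ under $f_t\omega_\sigma$. By (14) and ${}_0F_1\ge1$, its density with respect to $\omega_\sigma$ is at least
$$e^{-\operatorname{tr}x}\int e^{-\operatorname{tr}y/t}\,\rho_u(dy).$$
The integral tends to one, so the law of $x/t$ tends to $\rho^\infty$ in total variation. The function $h$ is bounded, continuous on $(0,\infty)^n$ and scale invariant. Step 3 therefore gives (23).

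Lemma 3 now bounds $\langle E(\psi_k(z))\rangle$ by $\langle E(\psi_k(z^\infty))\rangle$. The convergence in Theorem 1 shows that this bound is the supremum. ∎

### Size of the gain

It remains to prove (6). We may assume $n\le m$, since the ideal law is symmetric in $n$ and $m$.

For ideal leads, the law of the $\tau_j$ is proportional to $\prod_{i<j}|\tau_i-\tau_j|^\beta\prod_j\tau_j^{\mu-q}\,d\tau$, which is homogeneous of degree $\theta nm$. The largest eigenvalue thus satisfies $\langle1-\tau_1\rangle=1/(\theta nm+1)$. It is independent of the $n-1$ ratios $t_j=\tau_j/\tau_1$, whose density is proportional to
$$\prod_{i<j}|t_i-t_j|^\beta\prod_jt_j^{\mu-q}(1-t_j)^\beta .$$
Integration by parts with the vector field $\sum t_j\partial_j$ gives $\langle\sum t_j/(1-t_j)\rangle=(n-1)(m-1)/2$. For $j\ge2$ we have $z_j/z_1\le(1-\tau_1)\,t_j/(1-t_j)$. Therefore
$$\langle\sqrt K\rangle\le\Big\langle\sum_j\frac{z_j}{z_1}\Big\rangle\le1+\frac{(n-1)(m-1)}{\beta nm+2}<1+\frac1\beta .$$

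For $z^\infty$, put $s_1=\sum z_j$ and $s_2=\sum z_j^2$, and assume $\mu>1$. The density $J_\sigma$ decays like $z_j^{-\mu-2}$ in each variable. We may therefore integrate by parts with the vector fields whose components are $z_j(1+z_j)$, $s_1z_j(1+z_j)$ and $z_j^2(1+z_j)$. They give, in turn,
$$\langle s_1\rangle=n,\qquad \mu\langle s_1^2\rangle=n^2\mu+n+\langle s_2\rangle,\qquad(\mu+\theta-1)\langle s_2\rangle=n\sigma+\theta\langle s_1^2\rangle .$$
By the Cauchy–Schwarz inequality,
$$\langle K\rangle\ge\frac{\langle s_1\rangle^2}{\langle s_2\rangle}=\frac{n(\mu-1)(\mu+\theta)}{\mu\sigma+\theta n\mu+\theta}.$$
For $n=m\to\infty$ the right side is $(1/3-o(1))\,n$. Since $K\le n$, we have $\sqrt K\ge K/\sqrt n$, and (6) follows.
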